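# Bi-invariant Geodesic Regression: Uniform and Global Existence, Uniqueness, and Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-invariant geodesic regression fits a translated one-parameter subgroup to data in a Lie group. Its estimator is known to exist, to be locally unique, and to attract a fixed point iteration when all data are close to one point. We prove these properties for data close to any geodesic whose velocity $v$ satisfies $\rho(\mathrm{ad}_v)<2\pi$. In a suitably normalized norm, the admissible noise level does not depend on the group, the sample size, or the sampling times. The bound $2\pi$ is optimal for convergence. We also show that no smallness is needed along the nilradical. Among groups with a global logarithm, the estimator is unique for all data exactly when the group is nilpotent, and the iteration then converges from every initial value.

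## 1. Introduction

Observations such as poses and deformations take values in Lie groups, and geodesic regression [Fle13] describes their dependence on a scalar variable. The least-squares estimator requires a Riemannian metric, which in general cannot be invariant under both left and right translations. Schade, von Tycowicz, and Hanik [STH25] therefore used the canonical Cartan–Schouten connection to define an estimator that commutes with both, together with an iteration that computes it.

Hanik and von Tycowicz [HT26] proved local existence, uniqueness, and linear convergence, following the fixed point approach of Pennec and Arsigny [PA13] for means. They expand the iteration at a constant geodesic. Hence both the noise and the trend must be small. Their radius also depends on the group, the sample size $N$, and the sampling times, and their step size is subject to an unspecified bound.

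Here we replace the point by a geodesic of velocity $v$, assuming only that the spectral radius $\rho(\mathrm{ad}_v)$ is less than $2\pi$. Our main result, Theorem 4.6, gives existence, uniqueness, and convergence in a tube around this geodesic. Its constants depend only on the gap to $2\pi$, and the step size range and convergence factor are explicit. In the setting of [HT26], it yields a radius proportional to the standard deviation $\sigma$ of the sampling times, independently of $N$. Examples show that neither the threshold $2\pi$ nor the order $\sigma$ can be improved. The main ingredient is a positivity property of the determinant of the linearized equations (Lemma 3.2).

Because the constants do not depend on the group, we can rescale the norm and remove all restrictions along the nilradical. For rigid motions, this covers screw motions through less than a full turn with arbitrary translational noise. On simply connected nilpotent groups, it gives a global theorem. The rescaling idea comes from almost flat manifolds [Gro78, BK81]. Global existence and uniqueness of *means* on nilpotent groups is due to Buser and Karcher [BK81, Example 8.1.8]; see also [Cla+23].

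Section 2 fixes the setting, and Section 3 expands the problem along a geodesic. Section 4 proves the main theorem. Section 5 contains the global results and the counterexamples.

## 2. Background and Problem Setting

### 2.1. The Estimator and the Iteration

Let $G$ be a finite-dimensional Lie group with Lie algebra $\mathfrak g$. We identify tangent spaces with $\mathfrak g$ by left translation. A geodesic is a curve $\gamma(t)=g\exp(tv)$, $t\in[0,1]$. We call $v$ its velocity and write $A=\mathrm{ad}_v$.

The differential of $\exp$ at $a$ is $E(\mathrm{ad}_a)$, where $E(z)=(1-e^{-z})/z$ [DK00, Section 1.5]. Define a row $j=(j_0,j_1)$ and a column $w=(w_0,w_1)^T$ by
$$
j_1(t,z)=t\frac{E(tz)}{E(z)},\qquad w_1(t,z)=t\frac{E(z)}{E(tz)},
$$
$$
j_0(t,z)=j_1(1-t,-z),\qquad w_0(t,z)=w_1(1-t,-z).
$$
Direct calculation gives
$$
j_0+j_1=1,\qquad jw=(1-t)^2+t^2\ge\tfrac12. \tag{1}
$$
The derivatives $\partial_0\gamma_t$ and $\partial_1\gamma_t$ of $\gamma(t)$ with respect to the endpoints are $j_0(t,A)$ and $j_1(t,A)$. The weights $(1-t)^2(\partial_0\gamma_t)^{-1}$ and $t^2(\partial_1\gamma_t)^{-1}$ of [STH25] are therefore $w_0(t,A)$ and $w_1(t,A)$; see [HT26, Lemma 3.1 and Corollary 3.2].

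Let $(f_i,t_i)\in G\times[0,1]$, $i=1,\dots,N$, be data. We write $\langle\cdot\rangle$ for the average over $i$.

**Definition 2.1** ([STH25]). A geodesic $\gamma$ with residuals $r_i=\log(\gamma(t_i)^{-1}f_i)$ is a *bi-invariant estimator* if
$$
Z:=\langle w(t,A)\,r\rangle\in\mathfrak g^2
$$
vanishes.

The iteration of [STH25] with step size $\lambda$ moves the endpoints according to
$$
\gamma(k)\longmapsto\gamma(k)\exp(hZ_k),\qquad k=0,1,\qquad h:=\lambda N. \tag{2}
$$

### 2.2. The Sampling Times

Throughout, the $t_i$ are not all equal. Set $\bar t=\langle t\rangle$ and $\sigma^2=\langle(t-\bar t)^2\rangle$, so that $0<\sigma\le\frac12$. Let $\mu_-\le\mu_+$ be the eigenvalues of $\langle(1-t,t)^T(1-t,t)\rangle$. In the notation of [HT26], $\mu_{\min}=N\mu_-$ and $\mu_{\max}=N\mu_+$.

This matrix has determinant $\sigma^2$, trace at most $1$, and Rayleigh quotient $\frac12$ at $(1,1)$. Thus
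$$
\mu_-\mu_+=\sigma^2,\qquad \tfrac12\le\mu_+\le1,\qquad \sigma^2\le\mu_-\le2\sigma^2. \tag{3}
$$

### 2.3. Data near a Geodesic

A norm on $\mathfrak g$ is *admissible* if $\|[a,b]\|\le\|a\|\|b\|$ for all $a,b$. We fix $\theta\in(0,1)$, an admissible norm, and a reference geodesic $\gamma_*$ whose velocity satisfies
$$
\|\mathrm{ad}_{v_*}\|\le2\pi\theta. \tag{4}
$$
Such a norm exists whenever $\rho(\mathrm{ad}_{v_*})<2\pi\theta$. Indeed, some norm satisfies (4), and a large multiple of it is admissible. On $\mathfrak g^2$ we use the maximum of the two norms.

For $r\in\mathfrak g^N$, put $\|r\|_2=\langle\|r\|^2\rangle^{1/2}$, $\|r\|_\infty=\max_i\|r_i\|$, and
$$
m(r):=\|\langle r\rangle\|+\sigma^{-1}\|\langle(t-\bar t)r\rangle\|+\sigma\|r\|_\infty .
$$
By the Cauchy–Schwarz inequality,
$$
m(r)\le2\|r\|_2+\sigma\|r\|_\infty. \tag{5}
$$
Curves $x\colon[0,1]\to\mathfrak g$ are evaluated at the $t_i$ inside $\langle\cdot\rangle$ and $\|\cdot\|_2$, while $\|x\|_\infty$ is the supremum over $[0,1]$. We also set
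$$
\|x\|_\sigma:=\|x(\bar t)\|+\sigma\|x\|_\infty .
$$

The *tube* $\mathcal T_R$ consists of all $C^1$ curves $x$ with $\|x\|_\infty<R$ for which $\gamma_x(t):=\gamma_*(t)\exp x(t)$ is a geodesic. We write the data as
$$
f_i=\gamma_*(t_i)\exp y_i .
$$
The residuals of $\gamma_x$ are then $r_i=(-x(t_i))*y_i$, where $*$ is the Baker–Campbell–Hausdorff (BCH) product. This fixes the branches of the logarithm. If $\gamma_*$ lies in an open normal convex set, they agree with the branches in [STH25, HT26] once the norm is multiplied by a large enough constant.

## 3. Preliminaries and Expansion along a Geodesic

In Sections 3 and 4, the positive constants $c$ and $C$, and those implied by $O(\cdot)$ and $\asymp$, **depend only on $\theta$**. Set $\kappa=\theta^{3/2}$, so that $\kappa<\theta<\sqrt\kappa$. The operators $A,A'$ in these sections have norm at most $2\pi\sqrt\kappa$.

### 3.1. Lie Algebra Preliminaries

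Let $\mathbb D$ be the closed disc of radius $2\pi\sqrt\theta>2\pi\sqrt\kappa$. If $F$ is holomorphic near $\mathbb D$, Cauchy's coefficient bounds give
$$
\|F(A)\|\le C\sup_{\mathbb D}|F|,\qquad \|F(A)-F(A')\|\le C\|A-A'\|\sup_{\mathbb D}|F|. \tag{6}
$$
The functions $j$ and $w$, and their first two $t$-derivatives, are bounded on $[0,1]\times\mathbb D$.

The degree $n$ part of the BCH series is a linear combination of nested brackets. The absolute sum of its coefficients is at most the $n$-th Taylor coefficient of $-\log(2-e^{2s})$ [Bou89, Chapter II, §7]. Hence $Q(a,b)=a*b-a-b$ is $C\varepsilon$-Lipschitz on $\|a\|,\|b\|\le\varepsilon\le\frac14$. It vanishes if $a=0$, $b=0$, or $a=-b$.

Consequently, let $a,a',b,d$ have norm at most a small $\varepsilon$, and suppose that $d=(-a)*a'$ or $a'=a*d$. Then
$$
a'-a=d+O(\varepsilon\|d\|),\qquad (-a')*b=(-a)*b-d+O(\varepsilon\|d\|). \tag{7}
$$

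### 3.2. The Update Map

We first describe how a geodesic responds to a change of its endpoints. The estimates involve the velocity only through $A$.

**Lemma 3.1.** *There are $0<c_0\le c_1$ with the following property. Let $\gamma$ be a geodesic of velocity $v$ with $\|A\|\le2\pi\sqrt\kappa$, and let $\xi\in\mathfrak g^2$ with $\|\xi\|\le c_0$. There is exactly one $C^1$ curve $d$ with $\|d\|_\infty\le c_1$ and $(d(0),d(1))=\xi$ such that $\gamma\exp d$ is a geodesic. If $v+u$ is its velocity, then*
$$
\|d\|_{C^1}+\|u\|\le C\|\xi\|,\qquad \|d-j(\cdot,A)\xi\|_{C^1}\le C\|\xi\|^2 .
$$

*Proof.* The left-translated derivative of $\gamma\exp d$ is
$$
e^{-\mathrm{ad}_d}v+E(\mathrm{ad}_d)\dot d=v+E(\mathrm{ad}_d)(\dot d+Ad).
$$
So $\gamma\exp d$ is a geodesic of velocity $v+u$ exactly when
$$
\dot d+Ad=u+B(d)u,\qquad B(d):=E(\mathrm{ad}_d)^{-1}-I. \tag{8}
$$
Here $B(0)=0$, and $B$ has an absolute Lipschitz constant $L$ on the unit ball.

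For continuous $\varphi$, the solution of $\dot d+Ad=u+\varphi$ with $d(0)=\xi_0$ is
$$
d(t)=e^{-tA}\xi_0+tE(tA)u+\int_0^te^{-(t-s)A}\varphi(s)\,\mathrm ds .
$$
Since $\|E(A)^{-1}\|\le C$, the condition $d(1)=\xi_1$ determines $u$, and
$$
\|d\|_{C^1}+\|u\|\le C_0(\|\xi\|+\|\varphi\|_\infty) \tag{9}
$$
with $C_0=C_0(\theta)\ge1$. For $\varphi=0$, the solution is $d=j\xi$.

Choose $c_1\le1$ with $C_0Lc_1\le\frac12$, and let $c_0=c_1/(2C_0)$. Solving the linear problem with $\varphi=B(d)u$ defines a self-map of the ball $\|d\|_\infty+\|u\|\le c_1$ with Lipschitz constant at most $\frac12$. Its fixed point solves (8).

By (9), every solution with $\|d\|_\infty\le c_1$ satisfies $\|d\|_{C^1}+\|u\|\le2C_0\|\xi\|$. It therefore lies in this ball, which proves uniqueness. Applying (9) to $d-j\xi$ gives the last estimate. ∎

For small $x$, Lemma 3.1 and (4) show that the operator $A$ of $\gamma_x$ satisfies $\|A\|\le2\pi\sqrt\kappa$. We can thus apply the lemma to $\gamma_x$ and $\xi=hZ$, provided $hZ$ is small. With the resulting curve $d$, the iteration (2) becomes
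$$
\Psi(x):=x*d .
$$

### 3.3. The Design Matrix

Moving the endpoints by $\xi$ changes small residuals by approximately $-j\xi$. The linear part of the problem is therefore described by $H(A)$, where
$$
H(z):=\langle w(t,z)\,j(t,z)\rangle\in\mathbb C^{2\times2}.
$$
The matrix $H(0)$ is the one from Section 2.2. The diagonal of $H(z)$ does not depend on $z$, so $\operatorname{tr}H=\mu_-+\mu_+$. The next lemma controls the determinant.

**Lemma 3.2.** *For $|z|<2\pi$ and $\zeta=-(z/2\pi)^2$,*
$$
P(z):=\sigma^2-\det H(z)=\sum_{k\ge2}p_k\zeta^k,\qquad p_k\ge0,\qquad \sum_kp_k\le\sigma^2 .
$$
*If all $t_i$ lie in $(0,1)$, then $\sum_kp_k=\sigma^2$, and $H$ and this expansion extend to a disc of radius greater than $2\pi$.*

*Proof.* Write $E(z)=e^{-z/2}S(z)$ with $S(z)=\sinh(z/2)/(z/2)$. Then
$$
w_0j_1=t(1-t)e^{z/2-\phi_t},\qquad w_1j_0=t(1-t)e^{-z/2+\phi_t},\qquad e^{\phi_t}=\frac{S((1-t)z)}{S(tz)} .
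$$
Euler's product $S(z)=\prod_{n\ge1}(1-\zeta/n^2)$ gives
$$
\phi_t=\sum_{k\ge1}\frac1k\Big(\sum_{n\ge1}n^{-2k}\Big)\big(t^{2k}-(1-t)^{2k}\big)\zeta^k .
$$
This series converges for $|z|\max(t,1-t)<2\pi$, and each of its coefficients increases with $t$.

Symmetrizing the product of the off-diagonal entries of $H$, we find
$$
P(z)=\frac2{N^2}\sum_{t_i>t_l}t_i(1-t_i)\,t_l(1-t_l)\,\big(\cosh(\phi_{t_i}-\phi_{t_l})-1\big).
$$
Each difference $\phi_{t_i}-\phi_{t_l}$ has nonnegative coefficients and no constant term. Hence $P$ has nonnegative coefficients and starts with $\zeta^2$.

Now let $z\to2\pi\mathrm i$ along the imaginary axis, so that $\zeta\uparrow1$. For $0<t<1$, the identity $\sin\pi t=\sin\pi(1-t)$ gives $e^{\phi_t}\to t/(1-t)$. Therefore
$$
H_{01}H_{10}\longrightarrow\big\langle(1-t)^2\mathbf 1_{0<t<1}\big\rangle\big\langle t^2\mathbf 1_{0<t<1}\big\rangle\le H_{00}H_{11}.
$$
So the limit of $\det H$ is nonnegative, and it is zero if all $t_i\in(0,1)$. Monotone convergence completes the proof. ∎

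Together with the Cayley–Hamilton theorem, the lemma yields
$$
(H(A)-\mu_+)(H(A)-\mu_-)=P(A),\qquad \|P(A)\|\le\kappa^2\sigma^2, \tag{10}
$$
where $P(A)$ acts on both components of $\mathfrak g^2$. We will also use Taylor's formula at $\bar t$. Since its linear term averages to zero,
$$
H(z)=w(\bar t,z)\,j(\bar t,z)+O(\sigma^2)\quad\text{on }\mathbb D. \tag{11}
$$

## 4. Existence, Uniqueness, and Convergence in a Tube

For small $\sigma$, the iteration corrects the position at time $\bar t$ quickly and the velocity slowly. To keep the constants uniform, we construct a Lyapunov function that weights these two motions differently.

### 4.1. Linear Contraction

Write $H=H(A)$. For $Z\in\mathfrak g^2$, set $Y_\pm=(H-\mu_\mp)Z$ and
$$
\begin{aligned}
|Z|_A&:=\kappa(\mu_++\sigma^{-1}\mu_-)\|Z\|+\|Y_+\|+\sigma^{-1}\|Y_-\|,\\
D_A(Z)&:=\kappa(\sigma^2+\sigma)\|Z\|+\mu_+\|Y_+\|+\sigma^{-1}\mu_-\|Y_-\|,\\
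[Z]_A&:=\|j(\bar t,A)Z\|+\sigma\|Z\| .
\end{aligned}
$$
Since $j$ is Lipschitz in $t$,
$$
\|j(\cdot,A)Z\|_2\le C[Z]_A. \tag{12}
$$

**Lemma 4.1.** *For $0<h\le1/\mu_+$,*
$$
|(I-hH)Z|_A\le|Z|_A-h(1-\kappa)D_A(Z).
$$
*Moreover, $D_A(Z)\ge\mu_-|Z|_A$, $\;D_A(Z)\ge c[Z]_A$, and $|HZ|_A\ge c[Z]_A$.*

*Proof.* Let $Z'=(I-hH)Z$ and $Y'_\pm=(H-\mu_\mp)Z'$. By (10),
$$
Z'=(1-h\mu_\mp)Z-hY_\pm,\qquad Y_\pm'=(1-h\mu_\pm)Y_\pm-hP(A)Z .
$$
The numbers $1-h\mu_\pm$ are nonnegative and $\mu_+\mu_-=\sigma^2$. Hence
$$
\kappa\mu_\pm\|Z'\|+\|Y'_\pm\|\le\kappa\mu_\pm\|Z\|+\|Y_\pm\|-h(1-\kappa)\big(\kappa\sigma^2\|Z\|+\mu_\pm\|Y_\pm\|\big).
$$
Add the inequality with the upper sign to $\sigma^{-1}$ times the one with the lower sign. This proves the first claim. The second follows by comparing coefficients.

By (3) and (11), $w(\bar t,A)j(\bar t,A)Z=Y_++O(\sigma^2\|Z\|)$. Applying $j(\bar t,A)$ and using (1) gives
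$$
\|j(\bar t,A)Z\|\le C(\|Y_+\|+\sigma^2\|Z\|),
$$
which implies the third claim. Finally, the first claim with $h=1$ gives $|HZ|_A\ge(1-\kappa)D_A(Z)$. ∎

The norm $|\cdot|_A$ induces a seminorm on residuals,
$$
V_A(r):=|\langle w(t,A)r\rangle|_A .
$$
Despite the factor $\sigma^{-1}$ in its definition, it obeys uniform bounds.

**Lemma 4.2.** *For all $r\in\mathfrak g^N$,*
$$
V_A(r)\le C\|r\|_2,\qquad V_A(r)\le Cm(r),\qquad |V_A(r)-V_{A'}(r)|\le C\|A-A'\|\,m(r).
$$

*Proof.* The seminorm is the sum of three terms $\|\langle K(t,A)r\rangle\|$, with kernels
$$
\kappa(\mu_++\sigma^{-1}\mu_-)w,\qquad (H-\mu_-)w,\qquad \sigma^{-1}(H-\mu_+)w .
$$
We claim that each kernel satisfies $\langle\sup_{\mathbb D}|K|^2\rangle\le C$ and has a holomorphic decomposition
$$
K(t,z)=K_0(z)+\frac{t-\bar t}{\sigma}K_1(z)+K_2(t,z)
$$
with $|K_0|,|K_1|\le C$ on $\mathbb D$ and $\langle\sup_{\mathbb D}|K_2|\rangle\le C\sigma$.

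The first two kernels are bounded and Lipschitz in $t$ by (3). For them, take $K_0=K(\bar t,\cdot)$ and $K_1=0$.

For the third, taking the trace in (11) gives $\mu_+=j(\bar t,z)w(\bar t,z)+O(\sigma^2)$. Hence (11) implies $(H-\mu_+)w(\bar t,z)=O(\sigma^2)$. Taylor's formula now gives the decomposition with
$$
K_0=0,\qquad K_1=(H-\mu_+)\partial_tw(\bar t,\cdot),\qquad |K_2|\le C\big(\sigma+(t-\bar t)^2/\sigma\big).
$$
In particular $|K|\le C(\sigma+|t-\bar t|/\sigma)$, which proves the claim.

The first estimate follows from (6) and the Cauchy–Schwarz inequality. The other two follow by applying (6) to each term of the decomposition. ∎

### 4.2. Descent of the Nonlinear Iteration

For $x$ in a tube, let $A$, $r$, and $Z$ be the quantities belonging to $\gamma_x$. Put
$$
\mathcal V(x):=V_A(r)=|Z|_A,\qquad \varepsilon(x):=\|x\|_\infty+m(y)/\sigma .
$$
The next three lemmas hold for a sufficiently small $\varepsilon_*=\varepsilon_*(\theta)>0$. The first controls the residuals in terms of $Z$.

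**Lemma 4.3.** *If $\varepsilon=\varepsilon(x)\le\varepsilon_*$, then*
$$
\|Z\|+\mathcal V(x)\le Cm(r),\qquad m(r)\le C\varepsilon,\qquad m(r)\le C([Z]_A+\sigma\varepsilon).
$$
*Consequently,*
$$
\|Z\|^2+\|Z\|\,m(r)\le C\varepsilon[Z]_A. \tag{13}
$$

*Proof.* The first estimate follows from Lemma 4.2 and $|Z|_A\ge\kappa\|Z\|/2$. By (7),
$$
r_i=y_i-x(t_i)+O(\varepsilon\|x(t_i)\|).
$$
Thus $\|r\|_\infty\le C\varepsilon$, and (5) gives the second estimate.

Let $p=x(\bar t)$. Lemma 3.1 gives $\|\dot x\|_\infty\le C\varepsilon$, so $\|x-p\|_2\le C\sigma\varepsilon$. Using $m(y)\le\sigma\varepsilon$ and applying (5) to $r-y$, we obtain
$$
m(r)\le C(\|p\|+\sigma\varepsilon),\qquad \langle r\rangle=-p+O(\varepsilon\|p\|+\sigma\varepsilon).
$$
For small $\varepsilon_*$, this implies $m(r)\le C(\|\langle r\rangle\|+\sigma\varepsilon)$.

On the other hand, $Z=w(\bar t,A)\langle r\rangle+O(\sigma\varepsilon)$. By (1), $\|\langle r\rangle\|\le2\|j(\bar t,A)Z\|+C\sigma\varepsilon$. This proves the third estimate. Multiplying it by $\|Z\|$ and using the first two gives (13). ∎

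**Lemma 4.4.** *If $\varepsilon=\varepsilon(x)\le\varepsilon_*$ and $0<h\le1/\mu_+$, then $\Psi(x)$ is defined and*
$$
\mathcal V(\Psi(x))\le\mathcal V(x)-h(1-\theta)D_A(Z).
$$
*Both $\|\Psi(x)-x\|_\infty$ and the change of velocity are at most $Ch\|Z\|$.*

*Proof.* Since $h\le2$ and $\|Z\|\le C\varepsilon$, Lemma 3.1 applies with $\xi=hZ$. Together with (7), it gives the last statement. By (13) and (12), the curve $d$ satisfies
$$
\|d-hjZ\|_\infty\le Ch\varepsilon[Z]_A,\qquad \|d\|_2\le Ch[Z]_A .
$$
Let $r'$ and $A'$ belong to $\Psi(x)$. From (7) we get
$$
\|r'-(r-hjZ)\|_2\le Ch\varepsilon[Z]_A,\qquad m(r')\le m(r)+C\|Z\|\le Cm(r).
$$
Also $\|A'-A\|\le Ch\|Z\|$. Lemma 4.2 and (13) now give
$$
\begin{aligned}
V_{A'}(r')&\le V_A(r-hjZ)+Ch\varepsilon[Z]_A+Ch\|Z\|m(r)\\
&\le|(I-hH)Z|_A+Ch\varepsilon[Z]_A .
\end{aligned}
$$
By Lemma 4.1, the right-hand side is at most $\mathcal V(x)-h(1-\kappa-C\varepsilon)D_A(Z)$. It suffices to take $C\varepsilon_*\le\theta-\kappa$. ∎

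Near an estimator, $\mathcal V$ measures the distance to it.

**Lemma 4.5.** *Let $\gamma_{\hat x}$ be an estimator, and let $\varepsilon:=\max(\varepsilon(x),\varepsilon(\hat x))\le\varepsilon_*$. Then*
$$
\mathcal V(x)\asymp\|x-\hat x\|_\sigma .
$$

*Proof.* Let $\hat A$ and $\hat r$ belong to $\hat x$. In this proof, $j$, $H$, and $[\,\cdot\,]$ are taken at $\hat A$. Set $d=(-\hat x)*x$, so that $\gamma_x=\gamma_{\hat x}\exp d$. Define
$$
\xi'=(d(0),d(1)),\qquad q=d-j\xi',\qquad \xi=\xi'+(q(\bar t),q(\bar t)).
$$
Lemma 3.1 gives $\|q\|_{C^1}\le C\varepsilon\|\xi'\|$ and $\|\xi\|\asymp\|\xi'\|\asymp\|d\|_\infty$. Since $j_0+j_1=1$, we have $d-j\xi=q-q(\bar t)$. Therefore
$$
j(\bar t)\xi=d(\bar t),\qquad \|d-j\xi\|_2\le C\varepsilon\sigma\|\xi\| .
$$
With (7), (12), and (5), this gives
$$
[\xi]\asymp\|x-\hat x\|_\sigma,\qquad \|r-(\hat r-j\xi)\|_2\le C\varepsilon[\xi],\qquad m(r-\hat r)\le C[\xi].
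$$
Lemma 4.3 shows that $m(\hat r)\le C\sigma\varepsilon$. Hence
$$
\|A-\hat A\|\,m(r)\le C\|\xi\|(\sigma\varepsilon+[\xi])\le C\varepsilon[\xi].
$$
Because $\langle w(t,\hat A)\hat r\rangle=0$, Lemma 4.2 yields
$$
\mathcal V(x)=V_{\hat A}(j\xi)+O(\varepsilon[\xi]).
$$
Finally, $V_{\hat A}(j\xi)=|H\xi|_{\hat A}$ is at least $c[\xi]$ by Lemma 4.1, and at most $C[\xi]$ by Lemma 4.2 and (12). For small $\varepsilon_*$, the error term is absorbed. ∎

### 4.3. Existence, Uniqueness, and Convergence

**Theorem 4.6 (Data near a geodesic).** *For every $\theta\in(0,1)$ there are $0<\delta<R$ and $C$, depending only on $\theta$, such that the following holds. Let $G$ be a Lie group with an admissible norm, and let $\gamma_*$ be a geodesic with $\|\mathrm{ad}_{v_*}\|\le2\pi\theta$. Let $t_1,\dots,t_N\in[0,1]$ be not all equal, and let $f_i=\gamma_*(t_i)\exp y_i$ satisfy*
$$
\Delta:=\max_i\|y_i\|+\frac{\|\langle y\rangle\|}{\sigma}+\frac{\|\langle(t-\bar t)y\rangle\|}{\sigma^2}<\delta. \tag{14}
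$$

1. *There is exactly one $\hat x\in\mathcal T_R$ for which $\gamma_{\hat x}$ is a bi-invariant estimator. It satisfies $\|\hat x\|_\infty\le C\Delta$.*
2. *For every $x_0\in\mathcal T_\delta$ and every $0<\lambda\le1/\mu_{\max}$, the iterates $x_{n+1}=\Psi(x_n)$ remain in $\mathcal T_R$, and*
$$
\|x_n-\hat x\|_\sigma\le C\big(1-(1-\theta)\lambda\mu_{\min}\big)^n\,\|x_0-\hat x\|_\sigma .
$$

*Proof.* Note that $\Delta=m(y)/\sigma$. Write $\varepsilon_l$, $\mathcal V_l$, $Z_l$, and $[Z_l]$ for the quantities at $x_l$. We first bound the length of the orbit.

Suppose that $\varepsilon_0,\dots,\varepsilon_n\le\varepsilon_*$. For $l\le n$, Lemmas 4.1 and 4.4 give
$$
\|x_{l+1}-x_l\|_\infty\le Ch\|Z_l\|,\qquad h[Z_l]\le C(\mathcal V_l-\mathcal V_{l+1}). \tag{15}
$$
Let $k\le n$ be the first index with $[Z_k]\le\sigma\varepsilon_k$, and put $k=n+1$ if there is none. For $l<k$, Lemma 4.3 gives $\|Z_l\|\le C[Z_l]$. Thus
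$$
\sum_{l<k}h\|Z_l\|\le C\mathcal V_0\le C\varepsilon_0 .
$$
If $k\le n$, it follows that $\varepsilon_k\le C\varepsilon_0$, and then Lemma 4.3 gives $\mathcal V_k\le C\sigma\varepsilon_0$. Since $\sigma\|Z_l\|\le[Z_l]$,
$$
\sum_{k\le l\le n}h\|Z_l\|\le C\mathcal V_k/\sigma\le C\varepsilon_0 .
$$
Together with (15), these bounds give
$$
\sum_{l\le n}\|x_{l+1}-x_l\|_\infty\le C_1\varepsilon_0,\qquad C_1=C_1(\theta). \tag{16}
$$

Set $R=\varepsilon_*/2$ and $\delta=R/(2+2C_1)$. Then $\varepsilon_0<2\delta$. By induction, (16) shows that $\varepsilon_n\le(1+C_1)\varepsilon_0<R$ for all $n$.

The curves $x_n$ therefore converge uniformly. Their velocities converge as well, because $\sum_lh\|Z_l\|<\infty$. Passing to the limit in (8) shows that the limit $\hat x$ belongs to $\mathcal T_R$. By Lemmas 4.1 and 4.4,
$$
\mathcal V_n\le\big(1-(1-\theta)h\mu_-\big)^n\mathcal V_0. \tag{17}
$$
So $Z_n\to0$, and $\gamma_{\hat x}$ is an estimator by continuity.

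Every $x\in\mathcal T_R$ has $\varepsilon(x)<\varepsilon_*$. Lemma 4.5 thus gives uniqueness. Since $h\mu_-=\lambda\mu_{\min}$, it also turns (17) into the estimate in part 2. Finally, (16) with $x_0=0$ gives $\|\hat x\|_\infty\le C_1\Delta$. ∎

### 4.4. Concentrated Data and Random Data

We now return to data near the identity, the setting of [HT26].

**Corollary 4.7.** *Let $f_i=\exp a_i$. There is $\ell=\ell(\theta)>0$ such that Theorem 4.6 applies in each of the following cases.*

1. *For all $i$, $\|a_i\|\le\delta\sigma/3$. Here $\gamma_*\equiv e$.*
2. *For all $i$, $\|a_i\|\le2\pi\theta\sigma$ and $|t_i-\bar t|\le\ell$. Here $\gamma_*(t)=\exp(\langle a\rangle)\exp((t-\bar t)v_*)$ with $v_*=\sigma^{-2}\langle(t-\bar t)a\rangle$.*

*Proof.* The first case follows from (5). In the second, $\|v_*\|\le2\pi\theta$ by the Cauchy–Schwarz inequality, so (4) holds. The BCH formula gives
$$
y_i=\big(a_i-\langle a\rangle-(t_i-\bar t)v_*\big)+O\big((\sigma+|t_i-\bar t|)^2\big).
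$$
The first summand is a least-squares residual of size $O(\ell)$, so the first two terms of $m$ vanish on it. The remainder has $\|\cdot\|_2\le C\ell\sigma$ and $\|\cdot\|_\infty\le C\ell^2$. By (5), $\Delta\le C\ell$. ∎

**Remark 4.8.** The radius obtained in [HT26] is less than $\mu_{\min}/(C'(\alpha+\sqrt N))$. There $\alpha>\sigma^{-2}/3$, and $C'$ is an unspecified bound for the second derivatives of a sum of $N$ terms. With $C'$ of order $N$, this is at most of order $\min(\sigma^4,\sigma^2/\sqrt N)$. Corollary 4.7 gives the order $\sigma$, and its basin of attraction does not shrink with the data. Unlike the estimate in [HT26], ours carries a prefactor $C$. We have not evaluated $\delta$, $R$, and $C$ numerically.

In (14), only the mean and the least-squares slope of the noise are compared with $\sigma$. This gives consistency under the same condition on the sampling times as in linear regression.

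**Corollary 4.9.** *Fix $G$, the norm, and $\gamma_*$ as in Theorem 4.6. Let the $y_i$ be independent and centered with $\|y_i\|\le\delta/2$, and suppose that $N\sigma^2\to\infty$. Then (14) holds with probability tending to one, and*
$$
\|\hat x\|_\infty=O_{\mathbb P}\big((N\sigma^2)^{-1/2}\big).
$$

*Proof.* Let $K_i$ be deterministic linear maps with $\langle\|K\|^2\rangle\le C$. Computing the second moment in a Euclidean norm gives $\langle Ky\rangle=O_{\mathbb P}(N^{-1/2})$. This applies to $K=1$, to $K=(t-\bar t)/\sigma$, and to the kernels in Lemma 4.2. Hence
$$
\Delta\le\delta/2+O_{\mathbb P}\big((N\sigma^2)^{-1/2}\big),\qquad \mathcal V(0)=O_{\mathbb P}(N^{-1/2}).
$$
When (14) holds, Lemma 4.5 gives $\sigma\|\hat x\|_\infty\le C\mathcal V(0)$. ∎

## 5. Global Results and Sharpness

### 5.1. Nilpotent Directions

The constants in Theorem 4.6 are the same for all admissible norms. We may therefore let the norm degenerate.

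**Corollary 5.1.** *Let $\mathfrak n$ be a nilpotent ideal of $\mathfrak g$, and let $\rho(\mathrm{ad}_{v_*})<2\pi\theta$. There is a seminorm with kernel $\mathfrak n$ such that the following holds when $\Delta$ and the tubes are defined by this seminorm. If $\Delta<\delta$, then $\mathcal T_R$ contains exactly one estimator. For $0<\lambda\le1/\mu_{\max}$, the iteration converges to it from every $x_0\in\mathcal T_\delta$, with error bounded by a multiple of $(1-(1-\theta)\lambda\mu_{\min})^n$.*

*Proof.* Consider the ideals $\mathfrak n^0=\mathfrak g$, $\mathfrak n^1=\mathfrak n$, and $\mathfrak n^{k+1}=[\mathfrak n,\mathfrak n^k]$ for $k\ge1$. Choose complements $\mathfrak n^k=\mathfrak m_k\oplus\mathfrak n^{k+1}$. On $\mathfrak m_k\cong\mathfrak n^k/\mathfrak n^{k+1}$, choose a norm $|\cdot|_k$ in which the operator induced by $\mathrm{ad}_{v_*}$ has norm less than $2\pi\theta$.

Multiply $|\cdot|_0$ by a large constant. We can thereby arrange that, for all $k\ge0$, $a\in\mathfrak m_0$, and $b\in\mathfrak m_k$, the $\mathfrak m_k$-component of $[a,b]$ has norm at most $\frac12|a|_0|b|_k$. For $a=\sum_k a_k$ with $a_k\in\mathfrak m_k$, set
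$$
\|a\|_{(\eta)}=\sum_{k\ge0}\eta^{k^2}|a_k|_k .
$$

It suffices to check admissibility for $a\in\mathfrak m_k$ and $b\in\mathfrak m_l$. If $kl=0$, the ratio $\|[a,b]\|_{(\eta)}/(\|a\|_{(\eta)}\|b\|_{(\eta)})$ is at most $\frac12+O(\eta)$ as $\eta\to0$. Otherwise it is $O(\eta)$, because $[a,b]\in\mathfrak n^{k+l}$ and $(k+l)^2>k^2+l^2$. Likewise, the off-diagonal blocks of $\mathrm{ad}_{v_*}$ have norm $O(\eta)$. So for small $\eta$, the norm is admissible and satisfies (4).

As $\eta\downarrow0$, these norms decrease to the seminorm $|a_0|_0$, uniformly on bounded sets. Fix the data, an initial value, and any two estimators in the tube of the seminorm. The strict inequalities they satisfy persist for small $\eta$, so Theorem 4.6 gives all assertions. The iterates do not depend on $\eta$, by the uniqueness in Lemma 3.1. ∎

For $G=\mathrm{SE}(3)$, take $\mathfrak n$ to be the translations. Then $\rho(\mathrm{ad}_{v_*})$ is the angle through which $\gamma_*$ turns. Only the rotational parts of the noise and of the initial error need to be small.

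### 5.2. Groups with a Global Logarithm

A group is *exponential* if $\exp$ is a diffeomorphism. Definition 2.1 and the iteration (2) then make sense for all data and all endpoints.

Our counterexamples use the function
$$
\chi(t,z):=e^{z/2}\frac{w_1(t,z)}{w_0(t,z)}=\frac{t^2\sinh((1-t)z/2)}{(1-t)^2\sinh(tz/2)},\qquad 0<t<1,\quad \operatorname{Re}z>0 .
$$
Since $\chi(1-t,z)=1/\chi(t,z)$,
$$
\chi(t,z)=1\quad\Longrightarrow\quad w(t,z)\text{ and }w(1-t,z)\text{ are parallel}. \tag{18}
$$

**Theorem 5.2 (Global result).** *For an exponential Lie group $G$, the following are equivalent.*

1. *$G$ is nilpotent.*
2. *Every data set whose times are not all equal has exactly one estimator. For $0<\lambda\le1/\mu_{\max}$, the iteration converges to it from every initial value in $G^2$, with error $O(q^n)$ for every $q>1-\lambda\mu_{\min}$.*
3. *Every data set with $N=2$ and $t_1\ne t_2$ has at most one estimator.*

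*Proof.* For $1\Rightarrow2$, apply Corollary 5.1 with $\mathfrak n=\mathfrak g$, $\gamma_*\equiv e$, and arbitrarily small $\theta$. The seminorm is zero, so $\Delta=0$ and the tubes contain all geodesics. The implication $2\Rightarrow3$ is immediate.

For $3\Rightarrow1$, suppose that $G$ is not nilpotent. By Engel's theorem, some $\mathrm{ad}_X$ has an eigenvalue $\omega\ne0$. Since $E(\mathrm{ad}_{sX})$ is invertible for all real $s$, this eigenvalue is not purely imaginary. Replacing $X$ by $-X$ if necessary, we may assume $\operatorname{Re}\omega>0$.

Put $z=L\omega$ and $t=e^s|ze^{-z/2}|$ with $|s|\le1$. As $L\to\infty$, both $t$ and $tz$ tend to zero. Hence
$$
\chi(t,z)=t\,\frac{e^{z/2}}z\,(1+o(1))=\exp\Big(s+\mathrm i\big(\tfrac L2\operatorname{Im}\omega-\arg\omega\big)+o(1)\Big),
$$
where the error is continuous in $(s,L)$ and uniform in $s$.

If $\omega$ is real, the intermediate value theorem gives $\chi=1$ for some $s$. Otherwise, take an integer $k$ of large modulus with the sign of $\operatorname{Im}\omega$, and consider the rectangle
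$$
|s|\le1,\qquad \big|\tfrac L2\operatorname{Im}\omega-\arg\omega-2\pi k\big|\le1 .
$$
Subtract $2\pi\mathrm ik$ from the exponent. Its real part then has opposite signs on one pair of opposite sides, and its imaginary part on the other pair. The Poincaré–Miranda theorem gives a zero. In both cases, $\chi(t,z)=1$ for some $L>0$ and $0<t<\frac12$.

Let $t_1=t$, $t_2=1-t$, $\gamma(\tau)=\exp(\tau LX)$, and $A=\mathrm{ad}_{LX}$. By (18), the real linear map
$$
\mathfrak g^2\to\mathfrak g^2,\qquad (r_1,r_2)\mapsto w(t_1,A)r_1+w(t_2,A)r_2,
$$
has a singular complexification. So its kernel contains some $(r_1,r_2)\ne0$. For the data $f_i=\gamma(t_i)\exp r_i$, the geodesic $\gamma$ is an estimator with nonzero residuals. The geodesic that interpolates the two data points is a second estimator. ∎

### 5.3. Sharpness

**Proposition 5.3.** *For $\operatorname{Re}z>0$, let $G_z=\mathbb C\rtimes\mathbb R$, where $s\in\mathbb R$ acts by multiplication with $e^{sz}$. This group is exponential and carries an admissible norm for which the following hold.*

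1. *Let $t_1,\dots,t_N\in(0,1)$ be not all equal, and let $\eta>0$. For some $z$, there are data lying exactly on a geodesic with $\|\mathrm{ad}_{v_*}\|<2\pi+\eta$ such that, for every $\lambda>0$, the iteration diverges from initial values arbitrarily close to this geodesic.*
2. *Let $t_{1,2}=\frac12\mp\sigma$ with $0<\sigma\le\frac14$. For some $z$, there are data with $\|\log f_i\|<9\sigma$ that have a continuum of estimators.*

*Proof.* The Lie algebra is $\mathbb RX\oplus\mathbb C$ with $[X,a]=za$. The exponential map is $sX+a\mapsto(E(-sz)a,s)$, which is a diffeomorphism. The norm $\|sX+a\|=|z||s|+|a|$ is admissible, and $\|X\|=\|\mathrm{ad}_X\|=|z|$.

Take $\gamma_*(t)=\exp((t-\bar t)X)$ and $f_i=\gamma_*(t_i)$. Since $\mathbb C$ is an abelian ideal, $x=j(\cdot,z)\xi$ solves (8) exactly for every $\xi\in\mathbb C^2$. The residuals of $\gamma_x$ are $-x(t_i)$, and its operator $A$ acts on $\mathbb C$ as multiplication by $z$. Thus $Z=-H(z)\xi$, and on these geodesics the iteration is exactly
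$$
\xi\mapsto(I-hH(z))\xi .
$$

For part 1, Lemma 3.2 shows that $\det H(\mathrm is)<0$ for $s$ slightly larger than $2\pi$. As the trace is real, $H(\mathrm is)$ has a negative eigenvalue. By continuity, there is $z$ with $\operatorname{Re}z>0$ and $|z|<2\pi+\eta$ such that $H(z)$ has an eigenvalue $\nu$ with $\operatorname{Re}\nu<0$. Then $|1-h\nu|>1$ for all $h>0$, and the iteration diverges from every eigenvector for $\nu$.

For part 2, let $z$ be real. As $z\downarrow0$, we have $\chi(t_1,z)\to t_1/t_2<1$. On the other hand, $\chi(t_1,z)>(t_1/t_2)^2e^{\sigma z}$ for all $z>0$. So $\chi(t_1,z)=1$ for some $z$ with
$$
\sigma z<2\log\frac{1+2\sigma}{1-2\sigma}\le9\sigma .
$$
The last inequality holds at $\sigma=0$ and $\sigma=\frac14$, and in between by convexity. By (18), $H(z)$ is singular, and every $\xi\in\ker H(z)$ gives an estimator. The data are $\exp(\mp\sigma X)$, whose logarithms have norm $\sigma z$. ∎

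Part 1 shows that $2\pi$ cannot be replaced by a larger number in Theorem 4.6, even for noise-free data in a group with a global logarithm. Applied to the times $\frac12\mp\sigma$, it shows the same for the second case of Corollary 4.7. Part 2 shows that a radius of order $\sigma$ is optimal even if one asks only for local uniqueness.

## References

[BK81] P. Buser and H. Karcher. *Gromov's almost flat manifolds*. Astérisque 81, Société Mathématique de France, 1981.

[Bou89] N. Bourbaki. *Lie Groups and Lie Algebras, Chapters 1–3*. Springer, 1989.

[Cla+23] M. Clausel, J. Diehl, R. Mignot, L. Schmitz, N. Sugiura, and K. Usevich. The barycenter in free nilpotent Lie groups and its application to iterated-integrals signatures. arXiv:2305.18996.

[DK00] J. J. Duistermaat and J. A. C. Kolk. *Lie Groups*. Springer, 2000.

[Fle13] P. T. Fletcher. Geodesic regression and the theory of least squares on Riemannian manifolds. *Int. J. Comput. Vis.* 105 (2013), 171–185.

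[Gro78] M. Gromov. Almost flat manifolds. *J. Differential Geom.* 13 (1978), 231–241.

[HT26] M. Hanik and C. von Tycowicz. Bi-invariant Geodesic Regression: Existence, Uniqueness, and Convergence. arXiv:2609.31526.

[PA13] X. Pennec and V. Arsigny. Exponential barycenters of the canonical Cartan connection and invariant means on Lie groups. In *Matrix Information Geometry*, Springer, 2013.

[STH25] J. Schade, C. von Tycowicz, and M. Hanik. Bi-invariant Geodesic Regression with Data from the Osteoarthritis Initiative. arXiv:2502.11826.
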